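# The Budgeted Maximum Coverage Problem with Bounded Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted maximum coverage problem we choose sets of total cost at most $L$ so as to cover elements of maximum total weight. Khuller, Moss and Naor gave a $(1-\frac1e)$-approximation. When every element lies in at most $f$ sets, Ageev and Sviridenko improved the factor to $1-(1-\frac1f)^f$. For every sufficiently large fixed $f$ and every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with expected approximation factor
$$1-\Big(1-\frac1{f-1}\Big)^f-\epsilon .$$
Asymptotically, this triples the previous advantage over $1-\frac1e$. Under the Unique Games Conjecture the constant is the best possible, even for unit costs. We also obtain a strict improvement over the factor of Ageev and Sviridenko for every fixed $f\ge2$.

## 1 Introduction

An instance of the *budgeted maximum coverage problem* consists of sets $S_1,\dots,S_m$ with costs $c_i\ge0$, a domain of elements $u$ with weights $w_u\ge 0$, and a budget $L$. A collection $Z$ of sets is feasible if its cost $c(Z)$ is at most $L$. We seek a feasible collection that maximizes the weight $w(Z)$ of the covered elements. The instance has *frequency* at most $f$ if no element belongs to more than $f$ sets. In facility location, for example, this means that each client is within reach of at most $f$ candidate sites.

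Khuller, Moss and Naor [KMN99] achieved the factor $1-\frac1e$ by combining the greedy heuristic with enumeration. Later work extended their theorem to submodular objectives [S04] and made the algorithm faster [FNS23, KSS21], most recently reaching $O(m^2)$ evaluations of the objective [JCZ+26]. On unrestricted instances, no larger constant is achievable unless $P=NP$ [F98]. A better constant must therefore depend on some parameter of the instance. Bhore, Chan and Manurangsi [BCM26] obtain one for set systems of low shallow cell complexity.

The result closest to ours is due to Ageev and Sviridenko [AS04]. By rounding a linear program, they obtain for frequency $f$ the factor
$$\beta_f=1-\Big(1-\frac1f\Big)^f=1-\frac1e+\frac1{2ef}+O(f^{-2}).$$
(Their formulation exchanges the roles of sets and elements.) For $f=2$ and unit costs, semidefinite programming does better [FL01, RT12, Ma19], and the threshold under the Unique Games Conjecture is about $0.929$ [AS19]. For $f\ge3$ we know of no earlier polynomial-time improvement over $\beta_f$, even for unit costs. General results relate the approximability of constraint satisfaction problems to semidefinite integrality gaps [R08, GL23], but they do not evaluate these gaps.

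In this paper we determine the threshold for all large $f$. Let
$$\alpha_f=1-\Big(1-\frac1{f-1}\Big)^f=1-\frac1e+\frac3{2ef}+O(f^{-2}).$$
We show that there is an absolute constant $f_0$ such that, for every $f\ge f_0$ and $\epsilon>0$, a randomized algorithm achieves expected factor $\alpha_f-\epsilon$ with arbitrary costs and weights. Its running time is polynomial for fixed $f$ and $\epsilon$. Assuming the Unique Games Conjecture, the factor $\alpha_f+\epsilon$ is NP-hard to achieve for every $f\ge3$. We do not compute $f_0$. For $f<f_0$, our algorithmic result is only that some constant strictly larger than $\beta_f$ is achievable.

Several of our tools are known. Turning Gaussian projections into selection probabilities is the RPR² technique of Feige and Langberg [FL06]. We control the cost by conditioning, as in [BRS11, RT12], and by enumeration, as in [KMN99]. The lower bound adapts the reduction of Austrin and Mossel [AM09]. The main new ingredient is a rounding procedure, with its analysis, that attains exactly $\alpha_f$ on every element.

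Section 2 presents this procedure, which respects the budget only in expectation. Section 3 turns it into an approximation algorithm. Section 4 proves the lower bound.

## 2 The Correlated Rounding Algorithm

We use the following notation. A *local solution* consists of numbers $x_i$ and $q_{ij}$, with $q_{ii}=x_i$, that satisfy two conditions.

- The matrix $C_{ij}=q_{ij}-x_ix_j$ is positive semidefinite.
- For each element there is a random subset $X$ of the sets containing it, such that $\Pr[i\in X]=x_i$ and $\Pr[i,j\in X]=q_{ij}$ for these sets.

We call $v=\Pr[X\neq\emptyset]$ the *value* of the element. Let $\sigma_i^2=x_i(1-x_i)$ and $\rho_{ij}=C_{ij}/(\sigma_i\sigma_j)$. Our goal is to select each $S_i$ with probability $x_i$ and to cover each element with probability at least $\alpha_fv$.

Independent selection does not suffice. If $X$ is a uniformly random singleton among $f$ sets, then $v=1$, but the element is covered with probability only $\beta_f$. Here the correlations $\rho_{ij}$ are negative, and it pays to imitate them. However, imitation is harmful on elements whose correlations are positive, and the two effects must be balanced exactly.

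A *Gaussian rule* is specified by a closed interval $I\subset(0,1)$ and a positive bounded function on $I$, whose value at $x_i$ we denote by $\theta_i$. The set $S_i$ is *active* if $x_i\in I$. For the active sets, draw standard Gaussians $g_i$ with correlations $\rho_{ij}$, and put
$$\zeta_i=\lambda_i\exp(\theta_ig_i-\theta_i^2/2),\qquad\text{where $\lambda_i$ is chosen so that } E\,e^{-\zeta_i}=1-x_i .$$
For an inactive set, put $\zeta_i=-\ln(1-x_i)$. Given the Gaussians, select each $S_i$ independently with probability $1-e^{-\zeta_i}$.

Fix an element. By adding dummy indices with $x_i=0$, we may assume that it lies in exactly $f$ sets, numbered $1,\dots,f$. We may also assume that all $x_i<1$, since otherwise the element is always covered. Let $A$ be the set of active indices, let $W=\sum_i\zeta_i$, and let $E_t$ denote expectation when the off-diagonal correlations are $t\rho_{ij}$. Put $\Phi(t)=E_te^{-W}$. The rule misses the element with probability $\Phi(1)$, and independent selection misses it with probability
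$$U_0=\Phi(0)=\prod_i(1-x_i).$$
We use the standard Gaussian interpolation formula $\frac d{dt}E_tF=\frac12\sum_{i\ne j}\rho_{ij}E_t\partial_i\partial_jF$, where $\partial_i=\partial/\partial g_i$. It gives
$$\Phi'(t)=\frac12\sum_{i\ne j\in A}\rho_{ij}\theta_i\theta_j\,E_t[\zeta_i\zeta_je^{-W}].\tag{1}$$

We now choose the rules. Let $f$ be large, and put
$$p=\frac1{f-1},\qquad \kappa=\frac1{(1-p)^2},\qquad y_i=\frac{x_i}p,\qquad I=\Big[\frac p3,\,14p\Big].$$
Note that $fp=1+p$. Let $b_i=2y_i/(1+y_i)$ for active sets, and $b_i=0$ otherwise. Then $b_i^2\le y_i$ for all $i$, and $\frac12\le b_i\le2$ on $A$.

For a constant $\theta\ge10$, the rule $\mathcal R(\theta)$ chooses $\theta_i\in[\theta/4,2\theta]$ so that
$$\frac{\theta_i\,E[\zeta_ie^{-\zeta_i}]}{(1-x_i)\sigma_i}=\theta\sqrt p\,b_i.\tag{2}$$
Constants in $O(\cdot)$ may depend on $\theta$, but not on $f$ or on the local solution. For $\theta_i$ in the stated range, both $\lambda_i$ and $E[\zeta_ie^{-\zeta_i}]$ equal $x_i(1+O(p))$. Hence, for large $f$, equation (2) has a solution by continuity, and
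$$\theta_i=\theta\,\frac{2\sqrt{y_i}}{1+y_i}\,(1+O(p)).\tag{3}$$
Substituting (2) in (1), we get
$$\Phi'(0)=\frac{\theta^2}2U_0\Lambda,\qquad\text{where }\Lambda=p\sum_{i\neq j}b_ib_jC_{ij}.\tag{4}$$

The algorithm mixes two such rules with independent selection. The absolute constant $\Theta\ge 100$ is fixed in the proof of Theorem 5.

**Algorithm 1:**

```
With probability κ/100, apply the rule R(10).
With probability κ/Θ², apply the rule R(Θ).
With the remaining probability, select each S_i independently
    with probability x_i.
```

For the analysis, let $N=|X|$, $h_i=y_i-1$, and
$$\mu=\sum_ix_i,\qquad s=\mu-v=E(N-1)_+,\qquad d=1-v,\qquad D=s+d,$$
$$h=\frac1f\sum_ih_i,\qquad V=\frac1f\sum_ih_i^2,\qquad T=E\Big[(N-1)_+\Big(\mu-p\sum_{i\in X}b_i^2\Big)\Big]\ge0 .$$
Finally, let $\Gamma=d+T+V/f$. We will use the identities
$$\mu=(1+p)(1+h)=1+s-d,\qquad s=p+(1+p)h+d.\tag{5}$$

The first lemma bounds the harm done by positive correlations.

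**Lemma 1:** The rule $\mathcal R(\theta)$ satisfies $\Phi(1)-U_0\le(1+O(p))\,\theta^2s/(2e)$.

**Proof:** Put $a_i=\theta_i\zeta_i/\sigma_i$. Since $\rho_{ij}\le q_{ij}/(\sigma_i\sigma_j)$, equation (1) gives
$$\Phi'(t)\le\frac12E_XE_t\Big[e^{-W}\sum_{i\ne j\in X\cap A}a_ia_j\Big].$$
Suppose that $k=|X\cap A|\ge2$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{i\ne j\in X\cap A}a_ia_j\le\frac{k-1}k\Big(\sum_{i\in X\cap A}a_i\Big)^2\le\frac{k-1}k\,W\sum_{i\in X\cap A}\frac{\theta_i^2\zeta_i}{\sigma_i^2}.$$
Now $We^{-W}\le1/e$. By (3), each term of the last sum has mean at most $\theta^2(1+O(p))$. Since $E_X(k-1)_+\le s$, integrating over $t$ proves the lemma. □

The next lemma bounds the linear part of $\Phi$. It is the reason for the choice of $\kappa$.

**Lemma 2:** If $f$ is large and $D\le\frac1{100}$, then $U_0(1+\kappa\Lambda)\le1-\alpha_fv+\frac{h^2}2-\frac\Gamma{45}$.

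**Proof:** We bound separately the two parts of $\Lambda$ that come from $C_{ij}=q_{ij}-x_ix_j$. Since $\sum_{i\ne j\in X}b_ib_j\le(N-1)_+\sum_{i\in X}b_i^2$, identity (5) gives
$$p\sum_{i\ne j}b_ib_jq_{ij}\le s\mu-T=(1+p)\big[p+(1+2p)h+(1+p)h^2\big]+\mu d-T .$$
For the second part we use two inequalities, valid for every $i$:
$$b_iy_i\ge1+\tfrac32h_i-\tfrac18h_i^2,\qquad (b_iy_i)^2\le1+3h_i+16h_i^2 .$$
For active $i$, they follow from $b_iy_i=1+\frac32h_i+\frac{h_i^2}{2(1+y_i)}$ and from $(b_iy_i)^2\le y_i^3$ with $h_i\le13$. For inactive $i$, the left sides vanish and either $h_i<-\frac23$ or $h_i>13$, so both can be checked directly. Applying $z^2\ge2z-1$ to the average $z$ of the numbers $b_iy_i$, we get
$$p\sum_{i\ne j}b_ib_jx_ix_j=p^3\Big[\Big(\sum_ib_iy_i\Big)^2-\sum_i(b_iy_i)^2\Big]\ge p(1+p)(1+3h)-p^3\Big(\frac{f^2}4+16f\Big)V .$$
Subtracting the second bound from the first,
$$\Lambda\le(1+p)(1-p)h+(1+p)^2h^2+\mu d-T+p^3\Big(\frac{f^2}4+16f\Big)V.$$
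The second derivative of $\ln(1-x)$ is at most $-1$. Expanding around $p$ therefore gives
$$\ln U_0\le f\ln(1-p)-\frac{1+p}{1-p}\,h-\frac{fp^2}2V .$$
In $\ln U_0+\kappa\Lambda$, the terms linear in $h$ cancel. For large $f$ we obtain
$$U_0(1+\kappa\Lambda)\le U_0e^{\kappa\Lambda}\le(1-\alpha_f)\,e^{z_1-z_2},\qquad z_1=1.1h^2+1.05d,\quad z_2=T+\frac V{5f}.$$
Here $z_1\le0.011$ because $|h|\le 0.02$. Also $z_2\le2$, because $T\le s\mu$ and $V/f\le\mu^2+1/f$. Hence $e^{z_1-z_2}\le1+1.01z_1-z_2/3$. Since $\frac13\le1-\alpha_f\le\frac1e$, we conclude that
$$U_0(1+\kappa\Lambda)\le1-\alpha_f+\frac{h^2}2+0.4d-\frac T9-\frac V{45f}.$$
The lemma follows from $1-\alpha_fv=1-\alpha_f+\alpha_fd$ and $\alpha_f\ge0.63$. □

It remains to cancel the term $h^2/2$ using the curvature of $\Phi$. We first show that the correlations are close to the constant $h$, up to an error that the slack $\Gamma$ can absorb.

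Let $H=h^2+\Gamma$ and $M=\frac1f\sum_i|h_i|$. In the next two lemmas, $o(1)$ denotes a quantity that tends to zero as $D+1/f\to0$, uniformly over local solutions, and $o(H)$ means $o(1)\cdot H$. By (5), $|h|\le s+p+d=o(1)$, $\mu=1+o(1)$ and $M=O(1)$. For a matrix $R$ indexed by ordered pairs of distinct active indices, let $\|R\|^2=f^{-2}\sum R_{ij}^2$.

**Lemma 3:** We have $h^2M=o(H)$. Moreover, the matrix $R_{ij}=\rho_{ij}-h$ satisfies $\|R\|^2=o(H)$.

**Proof:** Let $\omega=p\sum_i(y_i-b_i^2)$, so that $0\le\omega\le\mu$. From the definition of $T$,
$$T\ge s\omega+\frac p4E\big[(N-1)_+|A\setminus X|\big].\tag{6}$$
For active $i$, the quantity $y_i-b_i^2=y_ih_i^2/(1+y_i)^2$ lies between $h_i^2/17$ and $h_i^2$. For inactive $i$, it equals $y_i$, which lies between $(h_i)_+$ and $h_i^2$. Consequently $\omega=O(V)$, and
$$M=\frac2f\sum_i(h_i)_+-h\le2\big(\sqrt{17\omega}+\omega\big)+|h|=O(\sqrt\omega+|h|).$$
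By (6), $h^2\omega\le|h|(s+p+d)\omega=O(|h|\Gamma)$. Therefore $h^2M=O(|h|^{3/2}\sqrt\Gamma+|h|^3)=o(H)$, which is the first claim. Since $s^2=O(h^2+p^2+d^2)$, it also follows that
$$(s^2+h^2+p^2)\min(V,M)=o(H).\tag{7}$$

For the second claim, let $\Delta_{ij}=q_{ij}-ps$. For active $i$ and $j$ we have $\sigma_i\sigma_j=p\sqrt{y_iy_j}(1+O(p))$. Using (5),
$$R_{ij}=\frac{\Delta_{ij}+ps-x_ix_j-h\sigma_i\sigma_j}{\sigma_i\sigma_j}=O\Big(\frac{|\Delta_{ij}|}p+(p+|h|)(|h_i|+|h_j|)+p|h|+d\Big).$$
Also $\frac1f\sum_{i\in A}h_i^2=O(\min(V,M))$. By (7), we get $\|R\|^2=O(\sum\Delta_{ij}^2)+o(H)$, where sums range over distinct active pairs.

Now $\Delta_{ij}$ is the mean of $\Delta_{ij}(X)=\mathbf 1[i,j\in X]-p(N-1)_+$. Fix $\eta\in(0,\frac1{10}]$, and write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the contribution of the event $N\le\eta f$.

On that event, $\mu-p\sum_{i\in X}b_i^2\ge\frac12$. Hence $s'=E[(N-1)_+\mathbf 1[N\le\eta f]]$ is at most $2T$. We have $\Delta'_{ij}=r_{ij}-ps'$, where $r_{ij}=\Pr[i,j\in X,\ N\le\eta f]$. Since $r_{ij}\le14p$ and $\sum r_{ij}\le\eta fs'$,
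$$\sum(\Delta'_{ij})^2=O(\eta T+sT).$$

The event $N>\eta f$ has probability $O(s/(\eta f))$. If $i,j\in X$, then $\Delta_{ij}(X)=p(f-N)\le p(|A\setminus X|+f-|A|)$. At most $2f|A\setminus X|$ active pairs are not contained in $X$, and for these $|\Delta_{ij}(X)|\le1$. Thus
$$\sum\Delta_{ij}(X)^2=O\big(f|A\setminus X|+(f-|A|)^2\big).$$
By (6), $E[|A\setminus X|\,\mathbf 1[N>\eta f]]=O(T/\eta)$. Inactive indices have $|h_i|\ge\frac23$, so $f-|A|=O(f\min(V,M))$. The Cauchy–Schwarz inequality now gives
$$\sum(\Delta''_{ij})^2=O\big(\eta^{-2}(sT+s^2\min(V,M))\big).$$
For fixed $\eta$ this is $o(H)$, by (7). Altogether $\|R\|^2\le O(\eta)H+o(H)$, with the constant in $O(\eta)$ independent of $\eta$. Since $\eta$ is arbitrary, the claim follows. □

**Lemma 4:** For every $\theta\ge10$ there is a constant $\delta(\theta)\in(0,\frac1{100}]$ such that, if $D\le\delta(\theta)$ and $f$ is large enough, the rule $\mathcal R(\theta)$ satisfies
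$$\frac\kappa{\theta^2}\big(\Phi(1)-U_0\big)\le\frac\kappa2U_0\Lambda-4h^2+\frac\Gamma{1000}.$$

**Proof:** Applying the interpolation formula twice gives $\Phi''(t)=B_t(\rho,\rho)$, where
$$B_t(P,Q)=\frac14\sum_{i\ne j\in A}\ \sum_{k\ne l\in A}P_{ij}Q_{kl}\,E_t\big[\partial_i\partial_j\partial_k\partial_l\,e^{-W}\big].$$
In each term, an index occurs at most twice. An index $i$ that occurs once multiplies $e^{-W}$ by $-\theta_i\zeta_i$. One that occurs twice multiplies it by $\theta_i^2(\zeta_i^2-\zeta_i)$.

Each fixed moment of $\zeta_i/p$ is $O(1)$. By Hölder's inequality, a term with $r$ distinct indices has expectation $O(f^{-r})$. The symmetric matrix that defines $B_t$ therefore has absolute row sums $O(f^{-2})$, and so $|B_t(P,Q)|=O(\|P\|\|Q\|)$. Write $\rho=hJ+R$, where all entries of $J$ equal 1. By Lemma 3,
$$\Phi''(t)=h^2B_t(J,J)+o(H).$$

Let $W_A=\sum_{i\in A}\zeta_i$. Grouping the terms with four, three and two distinct indices, we get
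$$B_t(J,J)=\theta^4E_t\Big[e^{-W}\Big(\frac{W_A^4}4-W_A^3+\frac{W_A^2}2\Big)\Big]+O(M+p).$$
Indeed, dropping the terms $\zeta_i^2$ and completing the sums to powers of $W_A$ costs $O(p)$. Replacing each $\theta_i$ by $\theta$ costs $O(M+p)$, since $|\theta_i-\theta|=O(|h_i|+p)$ by (3).

Suppose that $M\le\frac1{10}$. Then $\sum_{i\notin A}x_i\le1.2M$, so $W-W_A=O(M)$ and $E_tW_A=1+O(M)+o(1)$. For distinct active $i,j$, the covariance of $\zeta_i$ and $\zeta_j$ is $\lambda_i\lambda_j(e^{t\theta_i\theta_j\rho_{ij}}-1)\le O(pq_{ij})$. Since $\sum_{i\ne j}q_{ij}=E[N(N-1)]\le fs$, the variance of $W_A$ is $O(s+p)=o(1)$. The function $e^{-z}(z^4/4-z^3+z^2/2)$ is bounded and Lipschitz on $z\ge0$, and it equals $-\frac1{4e}$ at $z=1$. Hence
$$B_t(J,J)=-\frac{\theta^4}{4e}+O(M)+o(1).$$
This estimate also holds when $M>\frac1{10}$, because $B_t(J,J)=O(1)$.

By Lemma 3, it follows that $\Phi''(t)\le-\theta^4h^2/(4e)+o(H)$, uniformly in $t\in[0,1]$. Taylor's theorem and (4) give
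$$\frac\kappa{\theta^2}\big(\Phi(1)-U_0\big)\le\frac\kappa2U_0\Lambda-\frac{\theta^2}{8e}h^2+o(H).$$
As $\theta^2/(8e)>4.5$, the lemma follows. □

**Theorem 5:** There are absolute constants $\Theta$ and $f_0$ such that, for $f\ge f_0$, Algorithm 1 covers every element of value $v$ with probability at least $\alpha_fv$.

**Proof:** Let $\delta_1=\delta(10)$, $\Theta=10/\sqrt{\delta_1}$ and $\delta_2=\min(\delta_1,\delta(\Theta))$. Let $U$ be the probability that the element is missed. Then $U$ equals $U_0$ plus the sum of $\frac\kappa{\theta^2}(\Phi(1)-U_0)$ over the two rules. We show that $U\le1-\alpha_fv$ for large $f$, in four cases.

*Case 1: $D\le\delta_2$.* Apply Lemma 4 to both rules, and then Lemma 2:
$$U\le U_0(1+\kappa\Lambda)-8h^2+\frac\Gamma{500}\le1-\alpha_fv .$$

In the next two cases we use $\alpha_f=1-\frac1e+O(p)$, together with the following consequence of (5):
$$U_0\le e^{-\mu}\le\tfrac1e\big(1-s+d+(\mu-1)^2\big).\tag{8}$$

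*Case 2: $\delta_2<D\le\delta_1$.* Apply Lemma 4 to $\mathcal R(10)$ and Lemma 1 to $\mathcal R(\Theta)$:
$$U\le\frac12U_0(1+\kappa\Lambda)+\frac12\Big(U_0+\frac se\Big)-4h^2+\frac\Gamma{1000}+O(p).$$
By (8) and $\mu-1=h+O(p)$, we have $U_0+s/e\le1-\alpha_fv+h^2/2+O(p)$. With Lemma 2, this gives
$$U\le1-\alpha_fv-3h^2-\frac d{100}+O(p).$$
Since $D=p+(1+p)h+2d>\delta_2$, one of $|h|$ and $d$ is at least $\delta_2/4$. The negative terms therefore dominate $O(p)$.

*Case 3: $\delta_1<D\le\frac14$.* Apply Lemma 1 to $\mathcal R(10)$. The other rule contributes at most $\kappa/\Theta^2\le\delta_1/50$. By (8) and $|\mu-1|\le D$,
$$U-(1-\alpha_fv)\le\frac1e\Big(D^2-\frac s2-(e-2)d\Big)+\frac{\delta_1}{50}+O(p)\le-\frac D{4e}+\frac{\delta_1}{50}+O(p)<0 .$$

*Case 4: $D>\frac14$.* Either $s\ge\frac18$ or $v\le\frac78$. In both cases, concavity in $v$ gives $1-U_0\ge1-e^{-v-s}\ge0.66v$. Independent selection is used with probability at least $0.989$. Hence $1-U\ge0.65v\ge\alpha_fv$. □

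For small $f$, a softer argument still improves on independent selection.

**Lemma 6:** For every $f\ge2$ there is a constant $\beta'_f>\beta_f$ and a mixture of one Gaussian rule with independent selection that covers every element of value $v$ with probability at least $\beta_f'v$.

**Proof:** We have
$$1-U_0\ge1-(1-\mu/f)^f\ge1-(1-v/f)^f\ge\beta_fv.$$
For $v>0$, equality holds throughout only when $X$ is a uniformly random singleton. Call this distribution $X^*$.

Take the rule with $I=[\frac1{2f},\frac34]$ and $\theta_i=1$. At $X^*$, all sets are active and all correlations are negative, so $\Phi(1)<U_0$ by (1). By continuity, $\Phi(1)\le U_0-\gamma$ on an open neighborhood of $X^*$, for some $\gamma>0$.

Outside this neighborhood, $1-U_0\ge(\beta_f+\gamma')v$ for some $\gamma'>0$. For $v\ge\frac12$ this follows by compactness, and for $v\le\frac12$ it follows because $(1-(1-v/f)^f)/v$ is strictly decreasing.

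Use the Gaussian rule with probability $\pi$. The ratio of the covering probability to $v$ is at least $\beta_f+\pi\gamma$ inside the neighborhood, and at least $(1-\pi)(\beta_f+\gamma')$ outside it. Both exceed $\beta_f$ for small $\pi>0$. □

## 3 Meeting the Budget

In this section we compute a local solution on which the cost of the rounding is concentrated. Fix the procedure of Theorem 5 or of Lemma 6, and let $\alpha$ be its guarantee. Let $I$ be its interval, and let $\xi>0$ be the minimum of $x(1-x)$ over $I$. Let $\delta\in(0,\frac12)$ be a small constant.

Call an instance *reduced* if its budget is 1 and all costs are at most $\delta$. Let $OPT'$ denote its optimum. A collection $Z$ with $c(Z)>1$ can be *trimmed* as follows. Credit each covered element to one set of $Z$ that contains it. Order the sets by decreasing ratio of credited weight to cost, with zero-cost sets first, and keep the longest feasible prefix $Z'$. If $c(Z)\le1$, let $Z'=Z$.

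When $c(Z)>1$, the prefix costs at least $1-\delta$, so $w(Z')\ge(1-\delta)w(Z)/c(Z)$. Since $w(Z')\le OPT'$, in all cases
$$w(Z')\ge w(Z)-2\big(\delta+(c(Z)-1)_+\big)OPT'.\tag{9}$$

We use the Lasserre hierarchy [L01]. A *level-$r$ solution* is a linear functional $\tilde E$ on polynomials of degree at most $2r+1$ in variables $X_i$ subject to $X_i^2=X_i$. It must satisfy $\tilde E1=1$ and
$$\tilde E[P^2]\ge0,\qquad \tilde E\Big[\Big(1-\sum_ic_iX_i\Big)P^2\Big]\ge0\qquad\text{whenever }\deg P\le r .$$
Its objective value is $\mathrm{Val}=\sum_uw_u\tilde E\big[1-\prod_{i:\,u\in S_i}(1-X_i)\big]$. For fixed $r\ge f$, maximizing Val is a semidefinite program of polynomial size, and the maximum is at least $OPT'$. As is customary, we ignore numerical errors in solving this program and in sampling; they can be absorbed in $\epsilon$.

We need two standard properties (see [RT12]).

- If $r\ge f$, then $x_i=\tilde EX_i$ and $q_{ij}=\tilde EX_iX_j$ form a local solution with $\sum_ic_ix_i\le1$. Moreover, Val is the weighted sum of the values of the elements.
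- If $0<x_j<1$, conditioning on $X_j=1$ or on $X_j=0$ gives a level-$(r-1)$ solution. The original is the mixture of these two, with weights $x_j$ and $1-x_j$.

Let $\Psi=\sum_ic_i\sigma_i^2\in[0,1]$, and set $K=\lceil\delta^{-2}\rceil$ and $r=f+\lceil8\delta^{-3}\xi^{-5}\rceil+1$. The algorithm is as follows.

**Algorithm 2:**

```
Record every feasible collection of at most K sets.
For every feasible collection Y of exactly K sets do
    Delete Y and the elements that it covers;  B ← L − c(Y)
    Delete all sets of cost greater than δB
    If B = 0 or no remaining set has positive weight then
        record Y together with the remaining zero-cost sets
    else
        Divide all costs by B
        Find an optimal level-r solution, of value Val_0
        While Σ_{i,j active} c_i c_j |C_ij| > δξ do
            condition on the event X_j = a, with j active and
            a ∈ {0,1}, that maximizes Val/Val_0 − δΨ
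        Round the solution to Z, trim Z to Z', and record Y ∪ Z'
Output the recorded collection of maximum weight.
```

**Lemma 7:** On a reduced instance, the while loop ends at a level of at least $f$, and $E\,w(Z')\ge(\alpha-O(\sqrt\delta))\,OPT'$.

**Proof:** First, every solution of level at least $f$ has $\mathrm{Val}\le7\,OPT'$. Indeed, independent selection gives $E\,w(Z)\ge(1-\frac1e)\mathrm{Val}$ and $E\,c(Z)\le1$, and then (9) gives $E\,w(Z)\le4\,OPT'$. Thus $\mathrm{Val}/\mathrm{Val}_0-\delta\Psi$ never exceeds 7. Initially it is at least $1-\delta$.

Suppose that the loop condition holds. The active sets have total cost at most $1/\xi$, so some active $j$ satisfies $\sum_{i\text{ active}}c_i|C_{ij}|>\delta\xi^2$. By the Cauchy–Schwarz inequality, $\sum_ic_iC_{ij}^2>\delta^2\xi^5$. Conditioning on a random value of $X_j$ preserves Val in expectation. By the law of total variance, it decreases $\Psi$ in expectation by $\sum_ic_iC_{ij}^2/\sigma_j^2>\delta^2\xi^5$.

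Each iteration therefore increases $\mathrm{Val}/\mathrm{Val}_0-\delta\Psi$ by at least $\delta^3\xi^5$. The loop ends within $8\delta^{-3}\xi^{-5}$ iterations, with $\mathrm{Val}\ge(1-\delta)OPT'$. The rounding then gives $E\,w(Z)\ge\alpha(1-\delta)OPT'$.

Under a Gaussian rule, the selection indicators of two distinct active sets have covariance at most $|\rho_{ij}|\le|C_{ij}|/\xi$. This is seen by expanding their selection probabilities in Hermite polynomials. All other pairs of distinct sets are selected independently. So each component of the mixture has $E\,c(Z)\le1$ and
$$\mathrm{Var}\,c(Z)\le\sum_ic_i^2x_i+\delta\le2\delta .$$
Hence $E(c(Z)-1)_+\le\sqrt{2\delta}$, and (9) completes the proof. □

**Theorem 8:** For every fixed $f\ge f_0$ and $\epsilon>0$, Algorithm 2 with a suitable $\delta$ runs in polynomial time and achieves expected approximation factor $\alpha_f-\epsilon$ for budgeted maximum coverage with frequency at most $f$. For every fixed $f\ge2$, with the rounding of Lemma 6, it achieves an expected factor strictly greater than $\beta_f$.

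**Proof:** The running time is polynomial because $K$ and $r$ are constants. Let $O$ be an optimal collection. If $|O|\le K$, it is recorded.

Otherwise, order $O$ greedily by newly covered weight, as in [KMN99], and consider the iteration in which $Y$ consists of the first $K$ sets. Every set of $O\setminus Y$ covers weight at most $w(Y)/K$ outside $Y$. At most $1/\delta$ of these sets cost more than $\delta B$. The remaining instance therefore has optimum
$$OPT'\ge w(O)-w(Y)-\frac{w(Y)}{\delta K}\ge(1-\delta)w(O)-w(Y).$$
The two degenerate cases in the algorithm are solved exactly. In all other cases Lemma 7 applies. The expected weight recorded is thus at least
$$w(Y)+(\alpha-O(\sqrt\delta))OPT'\ge(\alpha-O(\sqrt\delta))\,w(O).$$
Take $\alpha=\alpha_f$ or $\alpha=\beta'_f$, and choose $\delta$ small enough. □

## 4 A Lower Bound

We now show that $\alpha_f$ cannot be improved under the Unique Games Conjecture [K02]. The notation of this section is independent of the preceding analysis, except that we keep $p=1/(f-1)$.

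A unique game is a bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The conjecture states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\gamma$ fraction of the edges, or no labeling satisfies more than a $\gamma$ fraction. We may assume that all vertices of $V$ have the same degree [KR08].

For $G:[q]^R\to[0,1]$, let $\mathrm{Inf}_r^{\le d}(G)$ be the degree-$d$ influence of coordinate $r$ under the uniform measure. It is convex in $G$ and at most 1, and its sum over $r$ is at most $d$. We use the following theorem of Mossel [M10], in the form applied in [AM09].

**Theorem 9:** Let $\nu$ be a distribution on $[q]^f$ with full support, whose coordinates are uniform and pairwise independent. For every $\epsilon>0$ there are $\tau>0$ and $d$ such that the following holds for every $R$. Suppose that $G:[q]^R\to[0,1]$ has $\mathrm{Inf}_r^{\le d}(G)\le\tau$ for all $r$. If the tuples $(a^1_r,\dots,a^f_r)$, $r\in[R]$, are independent samples from $\nu$, then
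$$\Big|E\prod_{j=1}^fG(a^j)-(EG)^f\Big|\le\epsilon .$$

**Theorem 10:** Assume the Unique Games Conjecture. For every $f\ge3$ and $\epsilon>0$, it is NP-hard to approximate maximum coverage with unit costs and frequency at most $f$ within a factor $\alpha_f+\epsilon$.

**Proof:** Let $q=f-1$. Draw $X\subseteq[f]$ by taking $X=[f]$ with probability $p^2$, and a uniformly random singleton otherwise. Then $\Pr[j\in X]=p^2+(1-p^2)/f=p$, and $\Pr[j,j'\in X]=p^2$ for $j\ne j'$.

Put $a_j=1$ for $j\in X$, and choose the other coordinates independently and uniformly from $\{2,\dots,q\}$. Then, independently with probability $\epsilon$, replace each coordinate by a uniform symbol. The resulting distribution $\nu$ satisfies the hypothesis of Theorem 9. With probability at least $1-\epsilon$, some coordinate equals 1.

Given a unique game, create a unit-cost set $S(v,b)$ for each $v\in V$ and $b\in[q]^R$. The budget is $k=|V|q^{R-1}$, which is a $p$ fraction of all the sets. The elements are the outcomes of the following experiment, weighted by their probabilities. Choose $u\in U$ with probability proportional to its degree, choose independent uniform neighbors $v_1,\dots,v_f$ of $u$, and draw $a^1,\dots,a^f$ as in Theorem 9. This element belongs to the sets $S(v_j,a^j\circ\pi_{uv_j}^{-1})$, $j=1,\dots,f$, and to no others. The instance has polynomial size and frequency at most $f$.

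Suppose that a labeling $\ell$ satisfies a $1-\gamma$ fraction of the edges. Choose the $k$ sets $S(v,b)$ with $b_{\ell(v)}=1$. An element is covered whenever its $f$ edges are satisfied and $a^j_{\ell(u)}=1$ for some $j$. The covered weight is therefore at least $1-f\gamma-\epsilon$.

Suppose next that no labeling satisfies more than a $\gamma$ fraction of the edges, and consider any collection of at most $k$ sets. Let $F_v(b)=1$ if $S(v,b)$ is not chosen, and $F_v(b)=0$ otherwise. Let $G_u(a)$ be the average of $F_v(a\circ\pi_{uv}^{-1})$ over the neighbors $v$ of $u$. The uncovered weight is $E_uE\prod_jG_u(a^j)$. Since the vertices of $V$ have equal degrees, $E_uEG_u\ge1-p$.

Call $u$ *influential* if $\mathrm{Inf}_r^{\le d}(G_u)>\tau$ for some $r$, and label it by such an $r$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ satisfy $\mathrm{Inf}^{\le d}_{\pi_{uv}(r)}(F_v)\ge\tau/2$. Each $F_v$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $v$ by a random one of them, if there is any.

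If $u$ were influential with probability more than $\epsilon$, this labeling would satisfy, in expectation, at least an $\epsilon\tau^2/(4d)$ fraction of the edges. This is impossible once $\gamma$ is small enough. Theorem 9 and Jensen's inequality now show that the uncovered weight is at least
$$E_u(EG_u)^f-2\epsilon\ge(1-p)^f-2\epsilon .$$
It is thus NP-hard to distinguish an optimum of at least $1-f\gamma-\epsilon$ from an optimum of at most $\alpha_f+2\epsilon$. Since $\epsilon$ and $\gamma$ can be made arbitrarily small, the theorem follows. □

By Theorems 8 and 10, if the Unique Games Conjecture holds and $NP\not\subseteq BPP$, the approximation threshold for every fixed frequency $f\ge f_0$ is exactly $1-(1-\frac1{f-1})^f$.
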